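# Nonnegative Blind Source Separation by Determinant Maximization Under Gaussian Noise and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The determinant criterion of Yang *et al.* identifies nonnegative sources when the mixtures are exact and each source has a pure sample. We extend this theorem to $K$ samples with white Gaussian noise of known level $\sigma$, of which up to a known number $J$ are replaced arbitrarily. The nonnegativity constraint becomes a noise-compensated test. In place of pure samples, we require that the noiseless criterion still identifies the sources when each output may ignore $M-1$ samples. We also require that the $J$ largest samples carry a small part of the signal. Without noise, every global maximizer separates the sources exactly if $M>2J$. With noise, for $M>8J$ and fixed dimensions and conditioning, the unmixing error is $O\big(\sigma\log^2(eK/M)/\log^{3/2}(eK/(J+1))\big)$ with high probability, once this quantity is small. The error therefore vanishes at any fixed noise level if $M/K$ is bounded below and $J/K\to0$. For sources with $M$ pure samples each, where $M$ is at most a small fraction of $K$, we prove that the threshold $2J$ is exact and that the rate is minimax optimal for $\sigma^2\le\log(eK/(J+1))$. No efficient algorithm is claimed.

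**Index Terms**—Blind source separation, nonnegative sources, determinant-based sparseness measure, identifiability, outliers, minimax rate.

## I. Introduction

Nonnegative blind source separation (NBSS) seeks an unmixing matrix $\mathbf W$ from mixtures $\mathbf X=\mathbf{AS}$ with nonnegative factors. Building on [2], Yang *et al.* [1] maximize the D-measure $\det(\mathbf{WXX}^T\mathbf W^T)$ over nonnegative, normalized outputs. Their Theorem 1 states that $\mathbf W^*\mathbf A$ is a permutation matrix if a row-normalized square submatrix of $\mathbf S$ has D-measure one. This hypothesis means that each source has a *pure sample*, at which it alone is active.

Later work relaxed pure samples to the sufficiently scattered condition (SSC) of [3]. This was done in [4], [5] for minimum-volume simplices, and by Fu, Huang and Sidiropoulos [6] for the normalization used in [1]. These theorems concern exact data.

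With noise, the strongest result we know under the SSC is due to Barbarino, Gillis and Saha [7]. If every noise column has norm at most a small $\varepsilon$, a minimum-volume model has error $O(\sqrt\varepsilon)$, with a better bound near the pure case. For Gaussian noise, $\varepsilon$ is of order $\sigma\sqrt{\log K}$, so the guarantee is lost as samples accumulate. With a constant fraction of pure samples, Jin *et al.* [8] reach error $O(\sigma\sqrt{\log\log K})$, again for small $\sigma\sqrt{\log K}$. Outlier-robust volume criteria have been proposed [9], but we know of no identifiability theorem for them under arbitrary replacement of samples.

Consistency at fixed noise is known in related problems. Brunel, Klusowski and Yang [10] estimate a convex body from noisy uniform samples with error $O(\log\log K/\sqrt{\log K})$. Closest in method is the work of Carpentier, Delattre, Roquain and Verzelen [11]. They estimate the smallest of $K$ scalar Gaussian means when $M\le K/2$ of them attain it, and find the minimax rate $\sigma\log^2(K/M)/\log^{3/2}K$.

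In this paper, we prove an identifiability theorem for the D-measure that allows Gaussian noise and arbitrary outliers together. The sources are deterministic and need no pure samples. For $\sigma=J=0$, the theorem contains those of [1] and [6]. For $\sigma=0$, it gives exact separation despite outliers. For fixed $\sigma>0$, it gives an error that tends to zero when informative samples are plentiful and outliers are rare, which the bounds of [7], [8] do not. We also prove matching lower bounds.

The form of the rate for $J=0$, and the plan of inverting an unbiased test and matching moments, come from [11]. Three further things are needed here. The test must hold for all unmixing directions at once, for unbounded sources and under outliers. Its errors must be carried through the determinant, including when there are more sensors than sources. The least favorable sources must respect the normalization of NBSS.

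Section II gives the source condition, the model and the main theorem. Section III gives the lower bounds, and Section IV concludes. Proofs are in the appendices.

The following notation is used.

| Symbol | Meaning |
|---|---|
| $\mathbf s_t,\ \mathbf x_t$ | $t$th columns of $\mathbf S$, $\mathbf X$ |
| $\mathbf w_i,\ \mathbf q_i$ | $i$th rows of $\mathbf W$, $\mathbf Q$; $\mathbf w,\mathbf q$ are row vectors |
| $\mathbf 1,\ \mathbf e_j$ | all-one column, $j$th unit column |
| $\Vert\cdot\Vert,\ (x)_+$ | Euclidean norm, $\max(x,0)$ |

## II. NBSS Under Noise and Outliers

There are $m$ sensors and $n$ sources. The uncorrupted samples are

$$\mathbf x_t^\circ=\mathbf A\mathbf s_t+\sigma\mathbf g_t,\qquad t=1,\dots,K. \tag{1}$$

The observed matrix $\mathbf X$ differs from $[\mathbf x_1^\circ,\dots,\mathbf x_K^\circ]$ in at most $J$ columns. These columns are arbitrary and may depend on $\mathbf A$, $\mathbf S$ and the noise. We assume the following.

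A1) $\mathbf S\ge0$ and $K^{-1}\sum_t\mathbf s_t=\mathbf 1$.

A2) $m\ge n\ge2$, $\mathbf A\ge0$, and the smallest singular value $\alpha$ of $\mathbf A$ is positive.

A3) The $\mathbf g_t$ are independent $N(\mathbf 0,\mathbf I_m)$ vectors, and $n,\sigma,J$ are known. If $\sigma>0$, then $K\ge m+J$.

A1) is the scaling convention of [1], multiplied by $K$. For $\mathbf Q=\mathbf{WA}$, the separation error is

$$\operatorname{err}(\mathbf Q)=\min_{\pi}\max_i\Big\|\frac{\mathbf q_i}{\mathbf q_i\mathbf 1}-\mathbf e_{\pi(i)}^T\Big\|,$$

where $\pi$ ranges over permutations. The error is infinite if some row sum is zero. The weight of the $J$ largest samples is

$$\tau=\frac1K\max_{|\mathcal T|=J}\sum_{t\in\mathcal T}\|\mathbf A\mathbf s_t\|\le\frac JK\max_t\|\mathbf A\mathbf s_t\|.$$

### A. Source condition

For an integer $1\le M\le K$ and $\varepsilon\ge0$, let

$$\mathcal C_M(\varepsilon)=\{\mathbf q:\ \mathbf q\mathbf s_t<-\varepsilon\|\mathbf q\|\text{ for fewer than }M\text{ indices }t\}.$$

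We call $\mathbf S$ *$M$-identifying* if the permutation matrices are the only $n\times n$ matrices with rows in $\mathcal C_M(0)$, $\mathbf{Q1}=\mathbf 1$ and $|\det\mathbf Q|\ge1$. For $M=1$, this is precisely the conclusion of [1, Theorem 1]. The next definition attaches a condition number to this property.

**Definition 1:** $\mathbf S$ is *$(M,\kappa)$-stable*, with $\kappa\ge1$, if the following hold for all $0\le\varepsilon\le1/\kappa$.

c1) Every $\mathbf q\in\mathcal C_M(\varepsilon)$ satisfies $\|\mathbf q\|\le\kappa\,\mathbf{q1}$.

c2) Every $n\times n$ matrix with rows in $\mathcal C_M(\varepsilon)$ and $\mathbf{Q1}=\mathbf 1$ satisfies
$$\operatorname{err}(\mathbf Q)\le\kappa\big[(1-|\det\mathbf Q|)_+/n+\varepsilon\big].$$

For $0<\gamma\le1/2$, let $\Omega_\gamma$ be the convex hull of $\mathbf e_1^T,\dots,\mathbf e_n^T$ and $\{\mathbf y:\mathbf{y1}=1,\ \|\mathbf y\|\le1-\gamma\}$. A nonnegative matrix $\mathbf B$ with $n$ rows has *margin* $\gamma$ if the cone $\{\mathbf q:\mathbf{qB}\ge0\}$ lies in the cone generated by $\Omega_\gamma$. This is the dual form of the expanded SSC in [5], [7].

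A matrix with a pure sample of each source has margin $1/2$. The SSC of [6] says that the polytope $\{\mathbf q:\mathbf{qB}\ge0,\ \mathbf{q1}=1\}$ generates this cone and that its vertices other than unit vectors have norm less than one. It therefore implies a positive margin.

**Proposition 1:**

1) $\mathbf S$ is $M$-identifying if and only if it is $(M,\kappa)$-stable for some finite $\kappa$.

2) Suppose that, after any $M-1$ columns of $\mathbf S$ are deleted, the remaining columns with sum at least $h>0$ form a matrix with margin $\gamma$. Then $\mathbf S$ is $(M,\kappa)$-stable with $\kappa=19n\max(1,n/h)/\gamma$.

*Proof:* See Appendix A. ∎

In particular, $M$ pure samples of amplitude at least one per source give $\kappa=38n^2$. Part 2) also covers $M$ disjoint sufficiently scattered submatrices.

### B. NBSS model

Put

$$\ell=\log\frac{eK}{J+1},\qquad b=\sqrt m+2\sqrt\ell,\qquad a=2b,\qquad \nu=\frac{\ell}{16b}.$$

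With $g$ a standard normal variable and $\mathrm i$ the imaginary unit, define

$$f(z)=\left(\frac{\sin\big(\nu\sqrt{z(z+2a)}\big)}{\nu\sqrt{z(z+2a)}}\right)^2,\qquad \psi(u)=\mathbb E f(u+\mathrm ig). \tag{2}$$

The function $f$ is entire. It is the square of a shifted Kaiser–Bessel kernel [12]. Cancelling real Gaussian noise by imaginary noise is a device of Stefanski [13].

**Lemma 1:**

1) $f\ge0$ on $\mathbb R$, $f\le1$ on $[0,\infty)$, and $f(\theta)\ge\frac14\exp(\nu\sqrt{a|\theta|})$ on $[-a,0]$.

2) $\psi$ is real, and $\mathbb E\psi(\theta+g)=f(\theta)$ for all real $\theta$.

3) $\psi$ vanishes at $\pm\infty$, and $\int|\psi'|\le V:=3(\ell+16)e^{\ell/3}$.

*Proof:* See Appendix B. ∎

Let $\eta=V\big(J/K+7\sqrt{m\log K/K}\big)$. For $\sigma>0$, a nonzero $\mathbf w$ is *admissible* if the numbers $u_t=\mathbf w\mathbf x_t/(\sigma\|\mathbf w\|)$ satisfy

$$\#\{t:u_t<-b\}\le2J\qquad\text{and}\qquad\frac1K\sum_t\psi(u_t)\le1+\eta. \tag{3}$$

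For $\sigma=0$, $\mathbf w$ is admissible if $\#\{t:\mathbf w\mathbf x_t<0\}\le J$. The zero vector is always admissible. The model has three steps.

1) *Normalization:* Discard $J$ columns of $\mathbf X$ of largest norm, and let $\hat{\mathbf x}$ be the sum of the others divided by $K$. The discarded columns are omitted in this step only.

2) *Subspace:* Choose any $(m-n)$-dimensional subspace $\mathcal N$ consisting of admissible vectors. If $m=n$, then $\mathcal N=\{\mathbf 0\}$.

3) *Maximization:* Solve
$$\text{maximize }\det(\mathbf{WXX}^T\mathbf W^T)\quad\text{s.t. }\ \mathbf w_i\text{ admissible},\ \ \mathbf w_i\perp\mathcal N,\ \ \mathbf w_i\hat{\mathbf x}=1\ \ (1\le i\le n). \tag{4}$$

A *solution* is any global maximizer of (4), for any valid choice of $\mathcal N$. The model does not use $M$, $\kappa$ or $\alpha$. If $\sigma=J=0$ and $\mathbf S$ has rank $n$, then $\mathcal N$ is the left null space of $\mathbf X$. In that case (4) is the model of [1], apart from components of $\mathbf W$ that do not affect $\mathbf{WX}$.

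### C. Source identifiability

For $\sigma>0$ and $M>4J$, define

$$r=(\sqrt m+\sqrt\ell)\left(\frac1\ell\log\frac{mK}{M-4J}\right)^2. \tag{5}$$

For $\sigma=0$, put $r=0$.

**Lemma 2:** Let $\sigma>0$ and $M>4J$. There is an absolute constant $C_0$ such that, with probability at least $1-2/K$, the following hold for all outliers and all $\mathbf w$.

1) If $\mathbf{wAS}\ge0$, then $\mathbf w$ is admissible.

2) If $\mathbf w$ is admissible, then $\mathbf{wAs}_t<-C_0\sigma r\|\mathbf w\|$ for fewer than $M$ indices $t$.

If $\sigma=0$ and $M>2J$, both statements always hold.

*Proof:* See Appendix B. ∎

**Theorem 1 (Source Identifiability):** There is an absolute constant $C$ with the following property. Let A1)–A3) hold, let $\mathbf S$ be $(M,\kappa)$-stable, and suppose that

$$C\kappa(\tau+\sigma r)\le\alpha. \tag{6}$$

1) Let $\sigma=0$ and $M>2J$. Then a solution exists, and for every solution $\mathbf W^*$, the matrix $\mathbf W^*\mathbf A$ is a permutation matrix with positively scaled rows. If $J=0$, it is a permutation matrix.

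2) Let $\sigma>0$ and $M>4J$. With probability at least $1-4/K$, whatever the outliers, a solution exists and every solution satisfies

$$\operatorname{err}(\mathbf W^*\mathbf A)\le C\kappa\frac\sigma\alpha\,r. \tag{7}$$

*Proof:* See Appendix C. ∎

*Remark 1:* For $\sigma=J=0$, condition (6) is automatic. Taking $M=1$ and using Proposition 1 recovers [1, Theorem 1] and the SSC theorem of [6].

*Remark 2:* For fixed $m$ and $M>8J$, we have $r=O(\log^2(eK/M)/\ell^{3/2})$. Suppose that $\kappa$, $1/\alpha$ and $K/M$ are bounded and that $J/K$ and $\tau$ tend to zero. Then (6) eventually holds for any fixed $\sigma$, and the error is $O(\sigma\ell^{-3/2})$. In particular, it is $O(\sigma(\log K)^{-3/2})$ whenever $J\le K^{1-c}$ for a fixed $c>0$.

## III. Lower Bounds

Let $\mathcal P$ be the class of pairs $(\mathbf A,\mathbf S)$ satisfying A1) and A2) such that $\alpha\ge1/2$, $\max_t\|\mathbf{As}_t\|\le2n+\ell$, and each source has at least $M$ pure samples of amplitude at least one. The bounds below apply to every estimator $\hat{\mathbf W}$, whether or not it uses a determinant.

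**Theorem 2:** Let $m\ge n\ge2$, $J<K$ and $K\ge48nM$.

1) If $M\le2J$, then for any $\sigma\ge0$ and any estimator there are a pair in $\mathcal P$ and outliers for which $\operatorname{err}(\hat{\mathbf W}\mathbf A)\ge1/(160n)$ with probability at least $1/2$.

2) If $M>2J$ and $0<\sigma\le\sqrt\ell$, then for any estimator there are a pair in $\mathcal P$ and a randomized choice of outliers for which
$$\operatorname{err}(\hat{\mathbf W}\mathbf A)\ge c_n\min\Big\{1,\ \frac{\sigma\log^2(K/M)}{\ell^{3/2}}\Big\}$$
with probability greater than $1/5$. Here $c_n>0$ depends only on $n$.

*Proof:* See Appendix D. ∎

Define the *minimax error* as the infimum of those $\varepsilon$ for which some estimator has $\Pr\{\operatorname{err}(\hat{\mathbf W}\mathbf A)\ge\varepsilon\}\le1/5$ for all pairs in $\mathcal P$ and all outliers.

**Corollary 1:** Fix $m\ge n\ge2$. There is $c>0$ such that, for $8J<M\le cK$ and $0<\sigma\le\sqrt\ell$, the minimax error equals

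$$\min\Big\{1,\ \frac{\sigma\log^2(K/M)}{\log^{3/2}\big(eK/(J+1)\big)}\Big\}$$

up to factors depending only on $m$ and $n$.

*Proof:* The lower bound is Theorem 2. On $\mathcal P$ we have $\kappa=38n^2$ and $\tau\le(2n+\ell)e^{1-\ell}$, and also $\ell\ge1+\log(1/c)$. For small $c$, it follows that $C\kappa\tau\le1/4$ and $K\ge\max(20,m+J)$. Theorem 1 then applies whenever $C\kappa\sigma r\le1/4$. Otherwise the claimed rate is bounded below by a constant, and any $\hat{\mathbf W}$ with positive entries has error at most $\sqrt2$. ∎

Thus, in this range, at fixed $\sigma>0$ and with $J/K\to0$, consistent separation is possible if and only if $\log(K/M)=o(\ell^{3/4})$.

## IV. Conclusion

With a noise-compensated constraint, the D-measure identifies stable nonnegative sources under Gaussian noise and outliers, subject to (6). The tolerance $M>2J$ without noise is exact, and the rate with noise is optimal in the range of Corollary 1.

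The results have limits. Like [1, Theorem 1], they concern global maximizers, and the constraint (3) is not convex. The absolute constants are large, and the dependence on $m$ and $n$ is not claimed to be sharp. The hard instances have amplitudes of order $\sigma\sqrt\ell$, so a smaller amplitude bound may allow a faster rate. Unknown noise levels and the adversarial bounded noise of [7] are not treated.

## Appendix A: Proof of Proposition 1

*Part 1).* Stability implies the identifying property by c2) with $\varepsilon=0$. Conversely, let $\mathbf S$ be $M$-identifying. For each set $\mathcal T$ of $M-1$ indices, put

$$\mathcal K_{\mathcal T}=\{\mathbf q:\mathbf{qs}_t\ge0\ \ \forall t\notin\mathcal T\},\qquad \mathcal F_{\mathcal T}=\{\mathbf q\in\mathcal K_{\mathcal T}:\mathbf{q1}=1\}.$$

Then $\mathcal C_M(0)=\bigcup_{\mathcal T}\mathcal K_{\mathcal T}$. Replacing row $j$ of the identity by $\mathbf q\in\mathcal F_{\mathcal T}$ gives determinant $q_j$, so $|q_j|\le1$. Hence $\mathcal F_{\mathcal T}$ is a polytope.

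Suppose that $\mathbf q\in\mathcal K_{\mathcal T}$ and $\mathbf{q1}\le0$. For each $j$, the vector $\mathbf q-(\mathbf{q1})\mathbf e_j^T$ is a recession direction of $\mathcal F_{\mathcal T}$, so it is zero. Taking $j=1,2$ gives $\mathbf q=\mathbf 0$. Thus $\mathbf{q1}>0$ on the unit vectors of $\mathcal C_M(0)$. The unit vectors of $\mathcal C_M(\varepsilon)$ form compact sets that decrease to this set as $\varepsilon\downarrow0$. Therefore c1) holds for some $\kappa_0$.

Let $N$ be the total number of vertices of the $\mathcal F_{\mathcal T}$. There is $\beta>0$ such that every non-permutation matrix with these vertices as rows has absolute determinant at most $1-\beta$.

Let $\tilde{\mathbf Q}$ have rows in $\bigcup\mathcal F_{\mathcal T}$. Draw independent random vertices $\mathbf v_i$ with means $\tilde{\mathbf q}_i$, and let $\mathbf V$ have these rows. By multilinearity, $\det\tilde{\mathbf Q}=\mathbb E\det\mathbf V$. Hence

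$$\zeta:=\Pr\{\mathbf V\text{ is not a permutation matrix}\}\le(1-|\det\tilde{\mathbf Q}|)/\beta.$$

Let $\mathbf v_i^0$ be a most probable value of $\mathbf v_i$. If $\zeta<N^{-n}$, these rows form a permutation matrix. Changing exactly one of them destroys this property, so $\Pr\{\mathbf v_i\ne\mathbf v_i^0\}\le N^{n-1}\zeta$. All vertices have norm at most $\sqrt n$, and we obtain

$$\operatorname{err}(\tilde{\mathbf Q})\le2\sqrt n\,N^n\zeta.$$

This bound is trivial if $\zeta\ge N^{-n}$, so it holds in all cases.

Finally, let $\mathbf q\in\mathcal C_M(\varepsilon)$ with $\mathbf{q1}=1$ and $\varepsilon\le1/\kappa_0$. It violates the inequalities of some $\mathcal F_{\mathcal T}$ by at most $\kappa_0\varepsilon$. By Hoffman's bound [14], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation. So $\mathbf q$ is within $O(\varepsilon)$ of $\mathcal F_{\mathcal T}$. Both $\det$ and $\operatorname{err}$ are Lipschitz on bounded sets of matrices with unit row sums, and c2) follows for large $\kappa$.

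*Part 2).* We quantify the Hadamard argument of [6]. Write $\mathbf q\in\Omega_\gamma$ as $\sum_j\lambda_j\mathbf e_j^T+\mu\mathbf y$, a convex combination with $\|\mathbf y\|\le1-\gamma$. Let $\lambda_k$ be the largest $\lambda_j$. Since $(\sum_j\lambda_j^2)^{1/2}\le(\lambda_k+1-\mu)/2$,

$$1-\|\mathbf q\|\ge\tfrac12(1-\mu-\lambda_k)+\gamma\mu\ge\gamma(1-\lambda_k)\ge\tfrac\gamma2\|\mathbf q-\mathbf e_k^T\|.$$

Let $\tilde{\mathbf Q}$ have rows in $\Omega_\gamma$. Hadamard's inequality gives $\|\tilde{\mathbf q}_i\|\ge|\det\tilde{\mathbf Q}|$. So each row is within $\rho=2(1-|\det\tilde{\mathbf Q}|)/\gamma$ of a unit vector $\mathbf e_k^T$.

If these unit vectors are distinct, then $\operatorname{err}(\tilde{\mathbf Q})\le\rho$. Otherwise, subtracting two rows gives $|\det\tilde{\mathbf Q}|\le2\rho$. Then $1\le2\rho+\gamma\rho/2\le9\rho/4$, and $\operatorname{err}(\tilde{\mathbf Q})\le2\le9\rho/2$. In both cases,

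$$\operatorname{err}(\tilde{\mathbf Q})\le\frac9\gamma(1-|\det\tilde{\mathbf Q}|). \tag{8}$$

Now let $\mathbf q\in\mathcal C_M(\varepsilon)$ with $\varepsilon\le1/\kappa\le h/(4n)$, and delete the columns where $\mathbf{qs}_t<-\varepsilon\|\mathbf q\|$. For $u\ge\varepsilon\|\mathbf q\|/h$, the vector $\mathbf q+u\mathbf 1^T$ is nonnegative on every remaining column of sum at least $h$. It therefore lies in the cone of $\Omega_\gamma$, and its norm is at most its sum. With $u=\varepsilon\|\mathbf q\|/h$, we get

$$\|\mathbf q\|\le\mathbf{q1}+2nu\le\mathbf{q1}+\|\mathbf q\|/2.$$

Thus $\|\mathbf q\|\le2\,\mathbf{q1}$, which proves c1).

For $\mathbf Q$ as in c2), take $u=2\varepsilon/h$ and $\tilde{\mathbf Q}=\mathbf Q(\mathbf I+u\mathbf{11}^T)/(1+nu)$. Its rows lie in $\Omega_\gamma$ and are within $2nu$ of those of $\mathbf Q$. Also $\det\tilde{\mathbf Q}=(1+nu)^{1-n}\det\mathbf Q$, so

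$$1-|\det\tilde{\mathbf Q}|\le(1-|\det\mathbf Q|)_++n^2u.$$

By (8),

$$\operatorname{err}(\mathbf Q)\le\frac9\gamma(1-|\det\mathbf Q|)_++\Big(\frac{18n^2}{\gamma h}+\frac{4n}h\Big)\varepsilon.$$

Since $4n\le n^2/\gamma$, this proves c2). ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For real $z$, the square root in (2) is real or purely imaginary, so $f(z)\ge0$. For $z\ge0$ it is real, so $f(z)\le1$. For $\theta\in[-a,0]$, put $y=\nu\sqrt{|\theta|(2a-|\theta|)}\ge\nu\sqrt{a|\theta|}$. Then

$$f(\theta)=(\sinh y/y)^2\ge\cosh^2(y/2)\ge e^y/4.$$

This proves 1).

Let $z=u+\mathrm iy$ and $\omega^2=(z+a)^2-a^2$. Then

$$(\operatorname{Im}\omega)^2=\tfrac12(|\omega^2|-\operatorname{Re}\omega^2)\le y^2+a^2.$$

Also $|\omega|^2=|z||z+2a|\ge d(u)^2$, where $d(u)$ is the distance from $u$ to $[-2a,0]$. Using $|\sin v/v|\le e^{|\operatorname{Im}v|}\min(1,1/|v|)$, we obtain

$$|f(u+\mathrm iy)|\le e^{2\nu(a+|y|)}\min\{1,(\nu d(u))^{-2}\}. \tag{9}$$

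This bound justifies the expectations and interchanges below, and shows that $\psi$ vanishes at $\pm\infty$.

The function $\psi$ is real because $f(\bar z)=\overline{f(z)}$ and $g$ is symmetric. For an independent copy $g'$ of $g$, the variable $g+\mathrm ig'$ is rotation invariant. The mean value property gives $\mathbb Ef(\theta+g+\mathrm ig')=f(\theta)$, which proves 2).

By (9), $\int|f(u+\mathrm iy)|\,du\le(2a+4/\nu)e^{2\nu(a+|y|)}$. Cauchy's formula on circles of radius $1/(2\nu)$ then yields

$$\int|f'(u+\mathrm iy)|\,du\le e(4\nu a+8)e^{2\nu(a+|y|)}.$$

We have $\mathbb Ee^{2\nu|g|}\le2e^{2\nu^2}$, $\nu a=\ell/8$ and $2\nu^2\le\ell/512$. Therefore

$$\int|\psi'|\le e(\ell+16)e^{\ell/4+\ell/512}\le V.\qquad∎$$

*Proof of Lemma 2.* For $\sigma=0$, the vectors $\mathbf{wX}$ and $\mathbf{wAS}$ differ in at most $J$ entries, and both claims follow. Let $\sigma>0$. We use two events, each failing with probability at most $1/K$. The concentration tools are standard [15].

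The first event is that $\|\mathbf g_t\|>b$ for at most $J$ indices. Gaussian concentration gives $\Pr\{\|\mathbf g_t\|>b\}\le e^{-2\ell}$. The failure probability is thus at most

$$\binom K{J+1}e^{-2\ell(J+1)}\le e^{-\ell(J+1)}\le\frac1K,$$

because $x\log(eK/x)$ increases on $[1,K]$. Call an index *bad* if it is corrupted or $\|\mathbf g_t\|>b$. On this event there are at most $2J$ bad indices.

The second event is

$$\sup_{\mathcal H}\Big|\frac1K\sum_t\big(\mathbb 1\{\mathbf x_t^\circ\in\mathcal H\}-\Pr\{\mathbf x_t^\circ\in\mathcal H\}\big)\Big|\le7\sqrt{\frac{m\log K}K}, \tag{10}$$

where $\mathcal H$ ranges over open half-spaces. These cut at most $(K+1)^{m+1}$ subsets from $K$ points. Symmetrization and the sub-Gaussian maximal inequality bound the mean of the supremum by

$$2\sqrt{2\log\big(2(K+1)^{m+1}\big)/K}\le2\sqrt{8m\log K/K}.$$

The bounded differences inequality adds at most $\sqrt{\log K/(2K)}$, except with probability $1/K$. These steps need independence but not identical distributions.

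Work on both events. For $\mathbf w\ne\mathbf 0$, put $\theta_t=\mathbf{wAs}_t/(\sigma\|\mathbf w\|)$. Before corruption, $u_t$ has law $N(\theta_t,1)$. Write $\psi(u)=\int\psi'(v)\mathbb 1\{u>v\}\,dv$, and apply (10) and Lemma 1. Each outlier changes one value of $\psi$ by at most $V$. Hence, for all $\mathbf w\ne\mathbf 0$ simultaneously,

$$\Big|\frac1K\sum_t\psi(u_t)-\frac1K\sum_tf(\theta_t)\Big|\le\eta. \tag{11}$$

If all $\theta_t\ge0$, then $u_t<-b$ only at bad indices, and all $f(\theta_t)\le1$. Both conditions in (3) follow, which proves 1).

Now let $\mathbf w$ be admissible. An index with $\theta_t<-a$ is bad or has $u_t<-b$, so there are at most $4J$ such indices. Put

$$\delta=\frac1{\nu^2a}\log^2\frac{4(1+2\eta)K}{M-4J}.$$

If $-a\le\theta_t<-\delta$, Lemma 1 gives $f(\theta_t)>(1+2\eta)K/(M-4J)$. By (3) and (11), $\sum_tf(\theta_t)\le(1+2\eta)K$. Since $f\ge0$, fewer than $M-4J$ indices are of this second kind. In total, fewer than $M$ indices have $\theta_t<-\delta$.

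It remains to bound $\delta$. From $J/K\le e^{1-\ell}$ and $1\le\ell\le1+\log K$, we get $\eta=O(\sqrt m)$ with an absolute constant. Since $m\ge2$ and $1/(\nu^2a)=128b/\ell^2$, it follows that $\delta\le C_0r$. ∎

## Appendix C: Proof of Theorem 1

We treat both parts together and take $C$ large enough in (6).

*1) The normalization vector.* Let $\mathcal O$ be the corrupted set and $\mathcal D$ the discarded set. Then

$$K\hat{\mathbf x}-\sum_t\mathbf x_t^\circ=\sum_{t\in\mathcal O\setminus\mathcal D}\mathbf x_t-\sum_{t\in\mathcal O\cup\mathcal D}\mathbf x_t^\circ.$$

We have $|\mathcal O\setminus\mathcal D|\le|\mathcal D\setminus\mathcal O|$, and a retained column is no longer than any discarded column. The right side therefore has norm at most $3\max_{|\mathcal T|=J}\sum_{t\in\mathcal T}\|\mathbf x_t^\circ\|$.

For $\sigma>0$, Gaussian concentration gives, with probability at least $1-2/K$,

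$$\Big\|\sum_t\mathbf g_t\Big\|\le\sqrt K\big(\sqrt m+\sqrt{2\log K}\big),\qquad\sum_t\|\mathbf g_t\|^2\le4mK.$$

By the Cauchy–Schwarz inequality,

$$\|\hat{\mathbf x}-\mathbf{A1}\|\le3\tau+\sigma\Big(6\sqrt{\frac{mJ}K}+\frac{\sqrt m+\sqrt{2\log K}}{\sqrt K}\Big)\le3\tau+C_1\sigma r. \tag{12}$$

Here $C_1$ is absolute, because the bracket is $O(\sqrt m/\ell^2)$ and $r\ge\sqrt m\,(\log2)^2/\ell^2$. For $\sigma=0$, (12) always holds. From now on, assume (12) and the conclusions of Lemma 2.

*2) The subspace.* By Lemma 2, the left null space of $\mathbf A$ is a valid choice of $\mathcal N$. Consider any valid choice and any $\mathbf w\in\mathcal N$. Both $\mathbf w$ and $-\mathbf w$ are admissible. If $\|\mathbf{wA}\|>\kappa C_0\sigma r\|\mathbf w\|$, Lemma 2 puts the nonzero vectors $\pm\mathbf{wA}$ in $\mathcal C_M(1/\kappa)$, contradicting c1). Hence

$$\|\mathbf{wA}\|\le\kappa C_0\sigma r\|\mathbf w\|\le\tfrac\alpha2\|\mathbf w\|\qquad(\mathbf w\in\mathcal N).$$

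Let the columns of $\mathbf U$ be an orthonormal basis of $\mathcal N^\perp$. For unit $\mathbf y$, we have $\|\mathbf U^T\mathbf{Ay}\|^2\ge\alpha^2-\alpha^2/4$. So $\mathbf w\mapsto\mathbf q=\mathbf{wA}$ is a bijection from $\mathcal N^\perp$ onto the row vectors of length $n$, and $\|\mathbf w\|\le2\|\mathbf q\|/\alpha$. By Lemma 2, every admissible $\mathbf w\in\mathcal N^\perp$ has

$$\mathbf q\in\mathcal C_M(\varepsilon),\qquad\varepsilon=2C_0\sigma r/\alpha\le1/\kappa.$$

Put $\mathbf d=(\mathbf U^T\mathbf A)^{-1}\mathbf U^T\hat{\mathbf x}$. Then $\mathbf w\hat{\mathbf x}=\mathbf{qd}$ on $\mathcal N^\perp$, and (12) and (6) give

$$\|\mathbf d-\mathbf 1\|\le\frac1{4\kappa}. \tag{13}$$

*3) The objective.* The matrix $\mathbf U^T\mathbf X$ has rank $n$. For $\sigma>0$, any $m$ of the $\mathbf x_t^\circ$ are almost surely linearly independent, and $K-J\ge m$. For $\sigma=0$, the equation $\mathbf{wX}=\mathbf 0$ puts $\pm\mathbf{wA}$ in $\mathcal C_M(0)$, so $\mathbf{wA}=\mathbf 0$ by c1). Consequently, on the feasible set, the objective of (4) is a fixed positive multiple of $\det(\mathbf{WA})^2$.

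A feasible row satisfies $1=\mathbf{qd}\ge\frac34\mathbf{q1}>0$, by c1) and (13). Thus $\|\mathbf q\|\le4\kappa/3$, and the feasible set is bounded. It is also closed. By Lemma 2, it contains the matrix with $\mathbf{WA}=\operatorname{diag}(1/d_1,\dots,1/d_n)$. A maximizer therefore exists, and every maximizer has

$$|\det(\mathbf W^*\mathbf A)|\ge\prod_jd_j^{-1}.$$

*4) The error.* Divide each row of $\mathbf W^*\mathbf A$ by its positive sum to obtain $\mathbf Q$. The rows of $\mathbf W^*\mathbf A$ are then $\mathbf q_i/(\mathbf q_i\mathbf d)$, so

$$|\det\mathbf Q|\ge\prod_i(\mathbf q_i\mathbf d)\Big/\prod_jd_j.$$

Let $\rho=\operatorname{err}(\mathbf Q)$ be attained at $\pi$. By c1), $\rho\le2\kappa$. Since $(\mathbf q_i-\mathbf e_{\pi(i)}^T)\mathbf 1=0$ and $d_j\ge3/4$, (13) gives

$$\mathbf q_i\mathbf d=d_{\pi(i)}+(\mathbf q_i-\mathbf e_{\pi(i)}^T)(\mathbf d-\mathbf 1)\ge d_{\pi(i)}\Big(1-\frac\rho{3\kappa}\Big).$$

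Bernoulli's inequality yields $|\det\mathbf Q|\ge1-n\rho/(3\kappa)$. Now c2) gives $\rho\le\rho/3+\kappa\varepsilon$, that is,

$$\rho\le3C_0\kappa\sigma r/\alpha.$$

This proves (7), and it gives $\rho=0$ when $\sigma=0$. If also $J=0$, then $\mathbf d=\mathbf 1$ and $\mathbf W^*\mathbf A=\mathbf Q$. ∎

## Appendix D: Proof of Theorem 2

Moment matching is a standard route to such bounds [11], [16]. Because of A1), we need measures whose mean is much smaller than the length of their support.

**Lemma 3:** For an integer $N\ge1$ and a real $0<k\le N$, there are finitely supported probability measures $\mu_0$ on $[0,2N^2]$ and $\mu_1$ on $[k^2,2N^2]$ with the following properties. Their moments agree up to order $N$, their mean is at most $k^2+N$, and both $\mu_0(\{0\})$ and $\mu_1(\{k^2\})$ are at least $e^{-\pi k}$.

*Proof:* For $|j|\le N$, let $p_j=4^{-N}\binom{2N}{N+j}$ and $c_j=p_j/(k^2+j^2)$. The sum $\sum_j(-1)^jp_jF(j)$ vanishes for every polynomial $F$ of degree less than $2N$. For a polynomial $G$ of degree at most $N$, apply this to $F(j)=(G(k^2+j^2)-G(0))/(k^2+j^2)$. We get

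$$\sum_j(-1)^jc_jG(k^2+j^2)=\beta G(0),\qquad\beta=\sum_j(-1)^jc_j. \tag{14}$$

The choice $G(x)=\prod_{j=1}^N(k^2+j^2-x)$ gives

$$c_0\ge\beta=c_0\prod_{j=1}^N\Big(1+\frac{k^2}{j^2}\Big)^{-1}\ge c_0\frac{\pi k}{\sinh\pi k}.$$

Put $Z=\sum_{j\text{ even}}c_j$. Let $\mu_1$ place mass $c_j/Z$ at $k^2+j^2$ for each even $j$. Let $\mu_0$ do the same for each odd $j$, and also place mass $\beta/Z$ at zero. By (14), both are probability measures and their moments agree up to order $N$. Since $p_j\le p_0$,

$$Z\le c_0\sum_{j\in2\mathbb Z}\frac{k^2}{k^2+j^2}=c_0\frac{\pi k}2\coth\frac{\pi k}2.$$

Hence $c_0/Z\ge\beta/Z\ge\cosh^{-2}(\pi k/2)\ge e^{-\pi k}$.

Finally, $\sum_{j\text{ even}}p_j=1/2$ and $\sum_jj^2p_j=N/2$. The mean of $\mu_1$ is $1/(2Z)$, and Jensen's inequality gives $2Z\ge1/(k^2+N)$. ∎

*1) Two families of mixtures.* Let $K_1=\lfloor K/n\rfloor$ and $H=K/K_1\in[n,2n]$, and fix $0<\Delta\le1/8$. Under hypothesis $i\in\{0,1\}$, take numbers $\theta_1,\dots,\theta_{K_1}\ge i\Delta$. The noiseless columns in $\mathbb R^m$ are:

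- $H\mathbf e_1+\theta_t\mathbf e_2$ for $t\le K_1$;
- $K_1$ copies of $H\mathbf e_j$ for each $j=2,\dots,n$;
- zero for the remaining indices.

Put $\Delta'=\Delta/H$ and $d=1+K^{-1}\sum_t(\theta_t-i\Delta)$. These columns factor as $\mathbf A_i(d)\mathbf S$, where

$$\mathbf A_i(d)=[\mathbf e_1+i\Delta'\mathbf e_2,\ d\mathbf e_2,\ \mathbf e_3,\dots,\mathbf e_n]$$

and $\mathbf S$ satisfies A1). The smallest singular value of $\mathbf A_i(d)$ is at least $15/16$. The pair belongs to $\mathcal P$ if $d\le2$, all $\theta_t\le\ell$, and at least $M$ of the $\theta_t$ equal $i\Delta$.

Let $\mathcal G_i$ be the set of $\mathbf W$ with $\operatorname{err}(\mathbf{WA}_i(d))<\Delta'/10$ for some $d\in[1,2]$. We claim that $\mathcal G_0$ and $\mathcal G_1$ are disjoint.

Take $\mathbf W\in\mathcal G_0$ and its row $\mathbf w$ matched to source 2, scaled so that $\mathbf{wA}_0(d)\mathbf 1=1$. Then $0.49<w_2<1.01$, and $|w_j|<\Delta'/10$ for the other $j\le n$. For any $d'\in[1,2]$, the vector $\mathbf q=\mathbf{wA}_1(d')$ has

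$$0.39\Delta'<q_1<0.07,\qquad0.49<q_2<2.02.$$

So $q_2$ is its largest entry in modulus, and $q_1/q_2>0.19\Delta'$. Membership in $\mathcal G_1$ would force this row to be matched to source 2, with $|q_1/q_2|<0.11\Delta'$. This proves the claim.

*2) The case $M\le2J$.* Take $\Delta=1/8$. Under hypothesis 0, let $M$ of the $\theta_t$ be zero and the rest be $\Delta$. Under hypothesis 1, let all be $\Delta$. Both pairs belong to $\mathcal P$.

Under hypothesis 0, add $\Delta\mathbf e_2$ to $\lfloor M/2\rfloor$ of those $M$ samples. Under hypothesis 1, subtract it from the other $\lceil M/2\rceil$. Each change uses at most $J$ outliers, and the observed laws coincide. Thus $\hat{\mathbf W}\notin\mathcal G_i$ with probability at least $1/2$ for some $i$. Since $\Delta'/10\ge1/(160n)$, part 1) follows.

*3) The case $M>2J$.* Set

$$N=\lceil3\ell\rceil,\quad\lambda=\frac\sigma{8N^{3/2}},\quad k_0=\frac1\pi\log\frac K{24nM},\quad k=\min\{k_0,(8\lambda)^{-1/2}\},\quad\Delta=\lambda k^2.$$

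Then $0<k\le\ell\le N\le4\ell$ and $\Delta\le1/8$. Under hypothesis $i$, draw the $\theta_t/\lambda$ independently from the measure $\mu_i$ of Lemma 3. We have $\theta_t\le\sigma\sqrt N/4\le\ell$ and

$$\mathbb E\theta_t\le\Delta+\sigma/(8\sqrt N)\le1/4.$$

Markov's inequality gives $\Pr\{d>2\}\le1/8$. The number of $\theta_t$ equal to $i\Delta$ is binomial with mean at least $K_1e^{-\pi k_0}\ge12M$. By Chebyshev's inequality, it is below $M$ with probability at most $1/8$. So, with probability at least $3/4$, we have $d\le2$ and the pair belongs to $\mathcal P$.

The two laws of $\theta_t/\sigma$ lie in $[0,\sqrt N/4]$ and share $N$ moments. For the standard normal density $\phi$ and the Hermite polynomials $\mathrm{He}_j$,

$$\phi(x-\theta)=\phi(x)\sum_j\theta^j\mathrm{He}_j(x)/j!.$$

By orthogonality and the Cauchy–Schwarz inequality, the total variation distance between the two laws of $\mathbf x_t^\circ$ is at most

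$$\frac12\Big(\sum_{j>N}\frac{(N/16)^j}{j!}\Big)^{1/2}\le\frac12\Big(\sum_{j>N}4^{-j}\Big)^{1/2}\le2^{-N-1}\le\frac{J+1}{16K}.$$

Couple the samples optimally, one by one. By Markov's inequality, more than $J$ of them differ with probability at most $1/16$. Under hypothesis 0, use no outliers. Under hypothesis 1, replace the samples by their coupled versions whenever at most $J$ differ. The observed laws are then within $1/16$ in total variation.

Since $\mathcal G_0$ and $\mathcal G_1$ are disjoint, $\Pr\{\hat{\mathbf W}\notin\mathcal G_i\}\ge15/32$ under some hypothesis $i$. Removing the exceptional draws leaves probability at least $7/32>1/5$. Hence, for some fixed pair in $\mathcal P$, with probability greater than $1/5$,

$$\operatorname{err}(\hat{\mathbf W}\mathbf A)\ge\frac{\Delta}{10H}\ge\frac1{20n}\min\Big\{\frac18,\ \frac{\sigma k_0^2}{64\,\ell^{3/2}}\Big\}.$$

Finally, $K\ge48nM$ implies $k_0\ge\dfrac{\log2}{\pi\log(48n)}\log(K/M)$. This proves part 2). ∎
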